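# Multi-Pass Leave-One-Out Learning of Covariance Parameters: The Worst-Case Memory Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear smoothers whose covariance model has one unknown variance for each of $d$ features. Covariance fitting learns such a model from a running summary of $O(d^2)$ numbers. We ask how much memory is needed if the parameters must instead minimize the leave-one-out error up to a factor $1+d^{-\alpha}$, for a fixed $\alpha>0$.

For worst-case integer streams, with length and entries polynomial in $d$, we determine the exponent $\beta(\alpha)$ that governs this memory. Up to logarithmic factors, every randomized algorithm that makes $P$ passes needs $d^{\beta(\alpha)}/P$ bits. One pass with $d^{\beta(\alpha)}$ bits suffices if running time and randomness are free. The exponent always exceeds 2, is piecewise linear with infinitely many flat pieces, and grows like $\sqrt{2\alpha}$.

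## 1 Introduction

Suppose that samples $(\boldsymbol\phi_1,y_1),\dots,(\boldsymbol\phi_n,y_n)$ arrive one at a time, where $\boldsymbol\phi_i\in\mathbb R^d$ is the $i$th row of a feature matrix $\boldsymbol\Phi$. The covariance model

$$\mathbf C_{\boldsymbol\lambda}=\boldsymbol\Phi\boldsymbol\Lambda\boldsymbol\Phi^\top+\lambda_0\mathbf I,\qquad \boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succeq\mathbf 0,\tag{1}$$

defines a linear smoother. Osama, Zachariah, Stoica and Schön (2023, Theorem 1) learn all its parameters by covariance fitting with $O(d^2)$ memory. Part of their motivation is that cross-validation appears to admit only approximate online implementations. They do not quantify this obstacle.

We determine how far their memory guarantee extends to leave-one-out cross-validation. One might expect the obstacle to vanish once the data can be read twice, since two passes and nearly quadratic memory suffice to *evaluate* the criterion. For *learning* the $d$ parameters in (1), it does not vanish. For worst-case, polynomially bounded streams and relative accuracy $d^{-\alpha}$, we show that

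- the product of passes and memory must be $\widetilde\Omega(d^{\beta(\alpha)})$,
- one pass attains this bound when computation is unrestricted,
- on the hard streams, the bound is the size of the entire data set, up to logarithms.

The exponent is

$$\boxed{\;\beta(\alpha)=\min\left\{2+\frac{2\alpha}{3},\ \ \min_{q=2,3,\dots}\max\left(2q-2,\ \frac52+\frac{2\alpha-1}{2q}\right)\right\}.\;}\tag{2}$$

*Notation:* $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log d$. Constants may depend on $\alpha$ and on the constant $C$ of Section 2, and $d$ is large. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Standard basis vectors are written $\mathbf e_x$.

## 2 Problem formulation

The smoother is invariant to rescaling the parameters, so we set $\lambda_0=1$. Its coefficients are

$$\widehat{\boldsymbol\theta}(\boldsymbol\lambda)=\arg\min_{\boldsymbol\theta}\ \|\mathbf y-\boldsymbol\Phi\boldsymbol\theta\|^2+\sum_k\theta_k^2/\lambda_k,$$

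where $\lambda_k=0$ forces the $k$th coordinate to vanish. Write $r_i=y_i-\boldsymbol\phi_i^\top\widehat{\boldsymbol\theta}$ and $\mathrm{RSS}=\sum_i r_i^2$. With $\boldsymbol\Sigma=(\mathbf I+\boldsymbol\Lambda\boldsymbol\Phi^\top\boldsymbol\Phi)^{-1}\boldsymbol\Lambda$, the leverages are

$$h_i=\boldsymbol\phi_i^\top\boldsymbol\Sigma\boldsymbol\phi_i=\max_{\boldsymbol\xi}\Big\{2\boldsymbol\phi_i^\top\boldsymbol\xi-\|\boldsymbol\Phi\boldsymbol\xi\|^2-\sum_k\xi_k^2/\lambda_k\Big\}.\tag{3}$$

The leave-one-out error has the classical form (Allen, 1974)

$$\mathrm{CV}(\boldsymbol\lambda)=\sum_{i=1}^n r_i^2\,\psi(h_i),\qquad \psi(h)=(1-h)^{-2}.$$

Let $\mathrm{CV}^\star$ be its infimum over $\boldsymbol\lambda\ge\mathbf 0$. Fix $\alpha>0$ and $C\geq 1$, and put $\varepsilon=d^{-\alpha}$. A stream is *admissible* if $n\le d^C$, all entries are integers of magnitude at most $d^C$, and $\mathrm{CV}^\star>0$. An algorithm *learns to accuracy $\varepsilon$* if, on every admissible stream and with probability at least $2/3$, it returns $\widehat{\boldsymbol\lambda}$ with

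$$\mathrm{CV}(\widehat{\boldsymbol\lambda})\le(1+\varepsilon)\,\mathrm{CV}^\star.\tag{4}$$

Its memory is the number of bits carried from one sample to the next. Computation is unrestricted, and a read-only random string is free. Both of our bounds use this model.

## 3 Other approaches to learning with limited memory

The covariance-fitting criterion, the Gaussian likelihood and generalized cross-validation (Golub et al., 1979) depend on the data only through $n$ and the Gram matrix of the vectors $(\boldsymbol\phi_i,y_i)$. This summary takes $O(d^2\log d)$ bits. The leave-one-out error also involves the individual leverages. Work on accelerating it, such as Joulani et al. (2015) and Rad & Maleki (2020), keeps the samples available.

A second line of work concerns regression with a fixed objective. It includes space bounds for least squares (Clarkson & Woodruff, 2009), sketches for ridge regression (Shi & Phillips, 2021) and update-time bounds (Jiang et al., 2023).

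The closest results in technique are those of Li et al. (2021) on sketching $\|\boldsymbol\Phi\boldsymbol\theta\|_p$. They encode bits by Fourier analysis on the cube, and they note that moment tensors handle even $p$. We use both ideas. Their lower bounds concern a query revealed after the data have been compressed, and such a query is easy once a further pass is allowed.

Our lower bound therefore makes the minimization over $\boldsymbol\lambda$ search through the queries itself. It is a reduction from set disjointness, a route to multi-pass bounds that goes back to Alon et al. (1999). Our algorithm builds on online row sampling (Cohen et al., 2016; Woodruff & Yasuda, 2022).

## 4 Learning via leave-one-out cross-validation

### 4.1 Covariance parameters as switches

A feature with a very large coefficient must be almost unpenalized, and an unpenalized feature raises leverages. We first turn this observation into a way of programming the criterion.

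A *network* has three ingredients.

- **Controls.** A vector $\mathbf s$ is partitioned into groups called *selectors*, with one control per *option*. It is subject to affine constraints $\mathcal A(\mathbf s)=\mathbf 0$, which include that every selector sums to one. A *setting* is a 0/1 solution.
- **Wires.** Each coordinate $p_k$ of a vector $\mathbf p$ has an affine *gate* $\gamma_k(\mathbf s)$.
- **Terms.** Each term consists of a real vector $\mathbf u_i$, indexed by the wires, and an affine *load* $\rho_i(\mathbf s)$.

Constraints, gates and loads have integer coefficients. Put $\mathbf F=2\sum_i\mathbf u_i\mathbf u_i^\top$. Terms with zero load can add any positive semidefinite form to $\mathbf F$. For a set $E$ of wires, define

$$h_i(E)=\max_{\operatorname{supp}\mathbf p\subseteq E}\{2\mathbf u_i^\top\mathbf p-\mathbf p^\top\mathbf F\mathbf p\}\le\tfrac12,\qquad \Psi(\mathbf s,E)=2\sum_i\rho_i(\mathbf s)^2\,\psi(h_i(E)).$$

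Let $K$ be a sufficiently large integer power of $d$. A quantity is *negligible* if its magnitude is at most $d^{O(1)}K^{-1/2}$, with an exponent independent of $K$.

**Lemma 1.** *Consider a network with at most $d$ controls and wires in total. Assume that its size, its coefficients and $\|\mathbf F^{-1}\|$ are $d^{O(1)}$. Then there is a data set with the following properties. It has one feature per control and per wire, two samples per term and per constraint, and entries in $K^{-1}\mathbb Z$ of magnitude at most $d^{O(1)}K^2$. The samples of a term depend only on that term and the gates. Moreover, up to negligible errors:*

*(a) For every setting $\mathbf s$, we have $\mathrm{CV}^\star\le\Psi(\mathbf s,E)$ with $E=\{k:\gamma_k(\mathbf s)\neq0\}$.*

*(b) Suppose $\mathrm{CV}(\boldsymbol\lambda)\le d^{O(1)}$, and let $\widehat{\mathbf s}$ be the control part of $\widehat{\boldsymbol\theta}(\boldsymbol\lambda)$. Call wire $k$ open if $|\gamma_k(\widehat{\mathbf s})|\ge K^{-1/2}$. Then $\mathcal A(\widehat{\mathbf s})=\mathbf 0$, and $\mathrm{CV}(\boldsymbol\lambda)\ge\Psi(\widehat{\mathbf s},E)$ for every set $E$ of open wires.*

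**Proof.** Round each $\mathbf u_i$ to multiples of $1/K$. This changes every $h_i(E)$ negligibly. Write $\boldsymbol\theta=(\mathbf s,\boldsymbol\theta^{\rm w})$ and $\mathbf p=\boldsymbol\theta^{\rm w}-K\boldsymbol\gamma(\mathbf s)$. Any affine function of $\boldsymbol\theta$ is the residual of some sample. We take the samples with residuals

$$K^2\mathcal A(\mathbf s)\ \ \text{(each coordinate twice)},\qquad \mathbf u_i^\top\mathbf p+\rho_i(\mathbf s),\qquad \mathbf u_i^\top\mathbf p-\rho_i(\mathbf s).$$

The wire block of $\boldsymbol\Phi^\top\boldsymbol\Phi$ is then $\mathbf F$.

(a) Fix a setting $\mathbf s^*$. Let $\lambda_k\to\infty$ on $E$ and on the controls that equal one, with $\lambda_k=0$ elsewhere. The smoother tends to least squares on these features, which is invariant under affine changes of variables.

Substitute $\mathbf s=\mathbf s^*+\mathbf t/K^2$ and $\boldsymbol\theta^{\rm w}=K\boldsymbol\gamma(\mathbf s^*)+\mathbf p'$, where $\mathbf t$ is supported on the active controls and $\mathbf p'$ on $E$. The constraint residuals become linear in $\mathbf t$. They include each coordinate of $\mathbf t$, because each selector has one active control. The other residuals are $\mathbf u_i^\top\mathbf p'\pm\rho_i(\mathbf s^*)$, plus a linear function of $\mathbf t$ with coefficients at most $d^{O(1)}/K$.

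Without that last function, the least-squares solution is zero, all leverages are at most $1/2$, and the leave-one-out error is $\Psi(\mathbf s^*,E)$. This design has smallest singular value at least $d^{-O(1)}$. Restoring the omitted function therefore changes the hat matrix, and hence the error, negligibly.

(b) We have

$$2K^4\|\mathcal A(\widehat{\mathbf s})\|^2+\widehat{\mathbf p}^\top\mathbf F\widehat{\mathbf p}+2\sum_i\rho_i(\widehat{\mathbf s})^2=\mathrm{RSS}\le\mathrm{CV}(\boldsymbol\lambda).$$

Thus $\mathcal A(\widehat{\mathbf s})$ is negligible and $\|\widehat{\mathbf p}\|\le d^{O(1)}$. An open wire consequently has $|\widehat\theta_k|\ge\sqrt K/2$. Its normal equation gives

$$|\widehat\theta_k|/\lambda_k=\Big|\sum_i\phi_{ik}r_i\Big|\le\sqrt{F_{kk}\,\mathrm{RSS}},$$

so $1/\lambda_k$ is negligible. Restricting $\boldsymbol\xi$ in (3) to $E$ shows that both samples of term $i$ have leverage at least $h_i(E)$, up to a negligible error. Their squared residuals sum to at least $2\rho_i(\widehat{\mathbf s})^2$. Summing over the terms proves (b). ∎

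We pad with zero features to reach $d$, and multiply all data by $K$ to make them integers. This only rescales $\mathrm{CV}$ and $\boldsymbol\lambda$.

### 4.2 A lower bound for any number of passes

**Theorem 1.** *Fix $\alpha>0$, and let $C$ be sufficiently large in terms of $\alpha$. If an algorithm learns to accuracy $d^{-\alpha}$ with $P$ passes and $M$ bits of memory, then*

$$\boxed{\,PM=\widetilde\Omega\big(d^{\beta(\alpha)}\big).\,}$$

*This holds already for streams of length $n=\widetilde O(d^{\beta(\alpha)-1})$.*

**Proof.** Two players who hold subsets of an $m$-element universe need $\Omega(m)$ bits of communication to decide whether the subsets intersect. This is true with shared randomness and any fixed error probability below $1/2$ (Kalyanasundaram & Schnitger, 1992; Razborov, 1992).

We build a network in which each player stores a table of codewords. The controls choose an address and guess both codewords stored there. They also name a position at which both guesses equal $+1$. Correct guesses lower the criterion.

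**Step 1: parameters.** Write $\beta=\beta(\alpha)$ and $q=\lceil\beta/2\rceil\ge2$. Since $\beta>2q-2$, definition (2) gives

$$\beta\le2+\frac{2\alpha}3,\qquad \beta\le\frac52+\frac{2\alpha-1}{2q}.\tag{5}$$

Let $V=\mathbb F_2^L$ and $g=2^L$. The network will have $O(gL)$ controls and wires, so we can take $g=\Theta(d/\log d)$. Put $X=g^{q-2}$, and let $\nu$ be the largest power of two not exceeding $g^{\beta-2}L^{-11q}$. Choose subspaces $R,S_0,\dots,S_{q-2}$ of $V$ with

$$|R|=\min(\nu,g),\qquad |R|\,X\prod_l|S_l|=\nu.$$

This is possible because $\nu\le g^{2q-2}$, and because $\nu\ge g^{q-1}$ when $q\ge3$. The case $R\ne V$ occurs only when $q=2$, $|R|=\nu$ and $S_0=\{0\}$. Using the first inequality of (5) in that case, and the second when $R=V$, we obtain

$$\nu^{-q}\sqrt{|R|X}\ \ge\ L^{11q}g^{-\alpha}\ \ge\ L^{11q}\varepsilon.\tag{6}$$

Fix a linear projection $\pi$ of $V$ onto $R$. An *address* is a tuple $j=(a,a^*,\delta,\chi,t)$, where

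- $a,a^*\in V$ satisfy $a+a^*\in S_0$,
- $\delta\in S_1\times\dots\times S_{q-2}$ and $t\in R$,
- $\chi(x)=\prod_l\chi_l(x_l)$ is a $\pm1$-valued character of $V^{q-2}$.

For $q=2$, the tuples $\delta$ and $x$ are empty and $\chi=1$. There are $g\nu$ addresses.

**Step 2: a code.** There is a $\pm1$ matrix $\mathbf H$ with $\lfloor g/(8L)\rfloor$ rows and $g$ columns such that

$$\|\mathbf H\mathbf x\|\ge\|\mathbf x\|\quad\text{whenever }\mathbf x\text{ has at most }c_0g/L^2\text{ nonzero entries},\tag{7}$$

where $c_0>0$ is absolute. This follows from the restricted isometry property of random sign matrices (Baraniuk et al., 2008).

Fix a half $V_0$ of $V$, and consider the sign vectors that equal $+1$ on $V_0$. Their images under $\mathbf H$ take at most $(2g+1)^{g/(8L)}\le2^{g/4}$ values. Hence a set $\mathcal C$ of at least $2^{g/4}$ of them has a common image $\mathbf h$. By the Sauer–Shelah lemma, $\mathcal C$ realizes every sign pattern on some $I\subset V$ with $|I|\ge g/20$.

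The universe consists of the pairs $(j,\iota)$ with $\iota\in I$. Its size is $m\ge g^2\nu/20=\widetilde\Omega(d^\beta)$. For each address $j$, a player picks $\mathbf b_j\in\mathcal C$ such that, for $\iota\in I$, we have $b_j(\iota)=+1$ exactly when $(j,\iota)$ is in that player's set.

**Step 3: the tables.** Each player does the following separately. Let $T=L^{10}$. A *record* is a tuple $(a,a^*,\delta,x,z,k)$, with $a,a^*,\delta$ as above, $x\in V^{q-2}$, $z\in R$ and $1\le k\le T$. There are $Tg\nu$ records.

Draw independent uniform signs $\zeta_j$. Give each record a vector $\mathbf f\in\{\pm g^{-1/2}\}^V$, with all entries conditionally independent and

$$\mathbb E\big[\sqrt g\,f(c)\mid\zeta\big]=\frac1{L\sqrt X}\sum_\chi\chi(x)\,\zeta_jb_j(c),\qquad j=(a,a^*,\delta,\chi,z+\pi(c)).$$

By Hoeffding's inequality, each right-hand side lies in $[-1,1]$ except with probability $2e^{-L^2/2}$. There are only polynomially many of them. Orthogonality of characters and a second use of Hoeffding's inequality show that, with high probability, for all $j=(a,a^*,\delta,\chi,t)$ and $c\in V$,

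$$\sqrt g\sum_{x,k}\chi(x)\,f_{a,a^*,\delta,x,\pi(c)+t,k}(c)=\frac{T\sqrt X}{L}\Big(\zeta_jb_j(c)+O(L^{-3})\Big).\tag{8}$$

Here the allowed deviation is $L\sqrt{TX}$. The player fixes a realization that satisfies (8).

**Step 4: the network.** The players share selectors for $a,a^*,\delta_l,\chi_l,t$ and $\iota$. We constrain the controls of $a$ and $a^*$ to have equal sums over each coset of $S_0$.

Each player also has a selector for a sign $\zeta$, and one for a sign $\sigma_c$ for every $c\in V$. Denote the controls of $\sigma_c$ by $s_{c,+},s_{c,-}$, and put $\widetilde\sigma_c=s_{c,+}-s_{c,-}$. We impose the *code constraints*

$$\mathbf H\widetilde{\boldsymbol\sigma}=\mathbf h,\qquad \widetilde\sigma_c=1\quad(c\in V_0).$$

*Guards.* A guard for a selector has two new wires $p_o,p'_o$ for each option $o$. The gate of $p_o$ is the control of $o$. The gate of $p'_o$ is called its *veto*. Terms with zero load contribute $2\sum_o[(p_o-p_o')^2+p_o'^2]$ to the form $\mathbf F$. One further term has $\mathbf u^\top\mathbf p=\sum_op_o$ and a constant load $\rho$.

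For this term, direct maximization gives $h(E)=1/4$ if $E$ contains exactly one wire $p_o$ and does not contain $p'_o$. It gives $h(E)=1/3$ if $E$ meets the guard in $\{p_o,p_{o'}\}$ or in $\{p_o,p'_o\}$. The respective contributions to $\Psi$ are $\frac{32}9\rho^2$ and $\frac92\rho^2$.

The selector $\iota$ has two guards, one per player, in which the veto of option $o$ is that player's $s_{o,-}$. The selectors $\sigma_c$ have no guards. Every other selector has one guard with zero vetoes. There are $O(1)$ guards in all.

*Channels.* Each player has terminal wires $\boldsymbol\xi'_l,\boldsymbol\xi''_l\in\mathbb R^V$ for $1\le l\le q-1$, with gates equal to one. Let $\mathbf T_v$ be the translation $\mathbf e_x\mapsto\mathbf e_{x+v}$. Let $\mathbf O_*$ be an orthogonal matrix whose row $z$, for $z\in R$, is $\sqrt{|R|/g}$ times the indicator of $\pi^{-1}(z)$. Using shared randomness, draw independent uniform masks $\boldsymbol\mu_a\in\{\pm1\}^V$ for $a\in V$. We will connect the terminals through

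$$\mathbf O_l=\mathbf T_{\delta_l}\operatorname{diag}(\chi_l)\quad(l\le q-2),\qquad \mathbf O_{q-1}=\zeta\,\mathbf T_a\mathbf T_t\mathbf O_*\operatorname{diag}(\boldsymbol\mu_a)\operatorname{diag}(\boldsymbol\sigma).$$

Each of these is a product of $O(L)$ stages. A stage depends on one selector, and it either conditionally translates by a basis vector of $V$ or changes signs.

Give a stage new wires $\mathbf p^0,\mathbf p^1\in\mathbb R^V$. Its input is $\mathbf p^0+\mathbf p^1$ and its output is $\mathbf p^0+\mathbf N\mathbf p^1$, where $\mathbf N$ is the translation or $-\mathbf I$. The fixed factor $\mathbf O_*$ is absorbed into one output. The gate of $p^1(c)$ is the sum of the controls of those options for which the stage acts at $c$. The gate of $p^0(c)$ is the sum of the remaining controls of that selector. Once an option is chosen and wires with zero gate are set to zero, the input is unrestricted and the output is the required orthogonal image of it.

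A chain of $L'$ stages from $\boldsymbol\xi_l''$ to $\boldsymbol\xi_l'$ has $L'+1$ junctions. Add to the form $\mathbf F$ the squared mismatches at the junctions, each multiplied by $\kappa(L'+1)$, with $\kappa$ defined below. By orthogonality and Cauchy–Schwarz, minimizing over the internal wires with nonzero gate leaves exactly

$$\kappa\|\boldsymbol\xi_l'-\mathbf O_l\boldsymbol\xi_l''\|^2.\tag{9}$$

*Data terms.* For each record and each $\boldsymbol\eta\in\{\pm1\}^{q-1}$, the player adds a term. Its vector $\mathbf u$ is supported on that player's terminal pairs, where it equals

$$(\mathbf e_{x_l+\delta_l},\ \eta_l\mathbf e_{x_l})\quad(l\le q-2),\qquad(\mathbf e_{a+z},\ \eta_{q-1}\operatorname{diag}(\boldsymbol\mu_a)\mathbf f)\quad(l=q-1).$$

Its load is the control of option $a$ minus $\eta_1\cdots\eta_{q-1}$ times the control of option $a^*$, each in its own selector.

Put $N_0=2^{q-1}T\nu$. Each block of basis vectors has Gram matrix $N_0\mathbf I$. The Gram matrix of the last block is a sum over $a$ of independent positive semidefinite matrices of trace $N_0$, and its expectation is $N_0\mathbf I$. By the matrix Chernoff inequality (Tropp, 2012), its norm is $O(N_0L)$ with probability at least $0.99$.

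On this event, the data terms satisfy $2\sum\mathbf u\mathbf u^\top\preceq\kappa\mathbf I$ for a fixed $\kappa=\Theta(T\nu L)$. The player adds terms with zero load that complete this sum to exactly $\kappa\mathbf I$ on the terminals. We set $\rho=\lceil\sqrt\kappa\rceil$.

Finally, add $\omega\mathbf I$ to $\mathbf F$, with $\omega$ a small inverse power of $d$, so that Lemma 1 applies. All maximizers used in this proof have squared norm $O(L)$, so the costs change by $O(\omega L\kappa)$. We choose $\omega$, and then $K$, so that this change and all negligible quantities are $o(\varepsilon)$. We suppress them below.

**Step 5: the cost of a guess.** Choose an address $j$ and arbitrary signs $\zeta,\boldsymbol\sigma$, which need not satisfy the code constraints. Let $E$ consist of the wires with nonzero gate. We claim that a player's data terms contribute

$$\Psi_0-\Delta\left(\frac{\zeta\zeta_j}{g}\,\boldsymbol\sigma^\top\mathbf b_j+O(L^{-3})\right)\tag{10}$$

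to $\Psi$. Here $\Psi_0=O(T\nu)$ does not depend on the choice, and

$$\Delta=2^{q+1}q!\left(\frac2{3\kappa}\right)^{q-1}\frac{T\sqrt{|R|X}}L.$$

By (9), the effective form on the terminals is $\kappa(2\mathbf I-\mathbf W)$, where $\mathbf W$ has diagonal blocks $\left(\begin{smallmatrix}\mathbf 0&\mathbf O_l\\\mathbf O_l^\top&\mathbf 0\end{smallmatrix}\right)$. Since $\mathbf W^2=\mathbf I$, its inverse is $(2\mathbf I+\mathbf W)/(3\kappa)$. A term from the record $(a',a^{*\prime},\delta',x,z,k)$ therefore has

$$h(E)=\frac2{3\kappa}\Big(2q-2+\sum_l\eta_lw_l\Big),\qquad |w_l|\le1.$$

For $l\le q-2$, we have $w_l=\chi_l(x_l)\mathbf 1[\delta_l'=\delta_l]$. If $a'=a$, then

$$w_{q-1}=\zeta\sqrt{|R|/g}\sum_{c:\,\pi(c)=z+t}\sigma_cf(c),\qquad |w_{q-1}|\le|R|^{-1/2}.\tag{11}$$

The squared load is

$$\mathbf 1[a'=a]+\mathbf 1[a^{*\prime}=a^*]-2\eta_1\cdots\eta_{q-1}\mathbf 1[a'=a,\ a^{*\prime}=a^*].\tag{12}$$

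Consider the first two summands of (12). Each selects $T\nu$ records.

- If $R=V$, then $\mathbf O_{q-1}$ is a signed permutation, so $|w_{q-1}|=g^{-1/2}$ for every record. The average of $\psi(h(E))$ over $\boldsymbol\eta$ then depends only on how many $l$ have $\delta'_l=\delta_l$. The corresponding counts of records are the same at every address, so the total is a constant $\Psi_0$.
- If $R\ne V$, then $q=2$, $|R|=\nu$, and only records with $a'=a$ are selected. By (11) and Taylor's formula, the total is a constant $\Psi_0$ plus $O(T\kappa^{-2})=O(\Delta L^{-3})$.

For the third summand, apply the fundamental theorem of calculus once in each $\eta_l$. Since $\psi^{(q-1)}(h)=q!(1-h)^{-q-1}$, this gives

$$\mathbb E_{\boldsymbol\eta}\big[\eta_1\cdots\eta_{q-1}\psi(h(E))\big]=q!\left(\frac2{3\kappa}\right)^{q-1}\big(1+O(1/\kappa)\big)\prod_lw_l.$$

Only the $TX|R|$ records that match $a,a^*$ and $\delta$ contribute. By (8) and (11), their products $\prod_lw_l$ sum to

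$$\frac{T\sqrt{|R|X}}L\left(\frac{\zeta\zeta_j}g\boldsymbol\sigma^\top\mathbf b_j+O(L^{-3})\right).$$

The factors $1+O(1/\kappa)$ change this sum by $O(TX\sqrt{|R|}/\kappa)$. The error term absorbs this because $X\le\nu$. This proves (10).

Both $\Psi_0$ and $\Delta$ are $o(\kappa)$. By (6), we also have

$$\Delta/\kappa=\Theta\big(L^{9-11q}\nu^{-q}\sqrt{|R|X}\big)=\Omega(L^9\varepsilon).\tag{13}$$

**Step 6: a near-minimizer reveals a common element.** Suppose the sets intersect. Choose a common element $(j,\iota)$, and let each player take $\zeta=\zeta_j$ and $\boldsymbol\sigma=\mathbf b_j$. This is a setting in which no chosen option is vetoed.

Let $\Psi_{\rm g}=O(\kappa)$ be $\frac{32}9\rho^2$ times the number of guards. By Lemma 1(a), (10) and (13), every $\widehat{\boldsymbol\lambda}$ satisfying (4) has

$$\mathrm{CV}(\widehat{\boldsymbol\lambda})\le\Psi_{\rm g}+2\Psi_0-2\Delta+O(\Delta L^{-3}).\tag{14}$$

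Apply Lemma 1(b), and call an option open if its fitted control has magnitude at least $K^{-1/2}$. Every selector has an open option, since its controls sum to nearly one. The guards and the two players occupy separate diagonal blocks of $\mathbf F$, so we can choose $E$ separately in each block.

Suppose that a guarded selector had two open options, or an open option whose veto wire is open. Then the criterion would be at least $\Psi_{\rm g}+\frac{17}{18}\kappa$, contradicting (14). Hence the guarded controls are negligibly close to 0/1 values. They specify an address $j$, a position $\iota$ and each player's sign $\zeta$. Moreover, $|\widehat s_{\iota,-}|<K^{-1/2}$ for both players.

For a given player, call $c$ *bad* if the option $-\zeta\zeta_jb_j(c)$ of the selector $\sigma_c$ is open. Set $\sigma_c$ to that option when $c$ is bad, and to the other option otherwise. All wires used by this choice are open. If the players have $B_1$ and $B_2$ bad coordinates, Lemma 1(b) and (10) give

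$$\mathrm{CV}(\widehat{\boldsymbol\lambda})\ge\Psi_{\rm g}+2\Psi_0-2\Delta+2\Delta(B_1+B_2)/g-O(\Delta L^{-3}).$$

Comparison with (14) yields $B_1+B_2=O(g/L^3)$.

At each coordinate that is not bad, the fitted $\widetilde\sigma_c$ is negligibly close to $\zeta\zeta_jb_j(c)$. Some such coordinate lies in $V_0$, so the code constraints force $\zeta\zeta_j=1$. Thus $\widetilde{\boldsymbol\sigma}-\mathbf b_j$ is a vector with $O(g/L^3)$ nonzero entries plus a negligible vector. Its image under $\mathbf H$ is negligible, so by (7) the whole difference is negligible.

Since $\widetilde\sigma_\iota$ is close to $1$, we conclude that $b_j(\iota)=+1$. This holds for both players, so $(j,\iota)$ lies in both sets.

**Step 7: the protocol.** The stream lists the first player's samples, then the second player's, then all samples that depend on neither set. It has length $\widetilde O(g\nu)=\widetilde O(d^{\beta-1})$. The guard loads ensure $\mathrm{CV}^\star>0$, so the stream is admissible for large $C$.

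The players simulate the algorithm with at most $2PM$ bits. With $O(d^2\log d)$ further bits, they combine their Gram matrices, compute $\widehat{\boldsymbol\theta}(\widehat{\boldsymbol\lambda})$, and test whether the pair it specifies lies in both sets. They report an intersection only if this test succeeds.

The protocol is always correct on disjoint sets. On intersecting sets it is correct with probability at least $2/3-0.02$. Therefore $2PM+O(d^2\log d)=\Omega(m)$, and the theorem follows because $\beta>2$. ∎

### 4.3 A matching one-pass method

**Theorem 2.** *For all fixed $\alpha>0$ and $C\ge1$, there is a one-pass algorithm in the model of Section 2 that learns to accuracy $d^{-\alpha}$ with $\widetilde O(d^{\beta(\alpha)})$ bits of memory.*

**Proof.** We construct a summary that gives $\mathrm{CV}(\boldsymbol\lambda)$ to relative error $O(\varepsilon)$ for all $\boldsymbol\lambda$ at once. After reducing $\varepsilon$ by a constant factor, a near-minimizer of this estimate satisfies (4). Bounds on expectations below are turned into bounds with large constant probability by Markov's inequality. The algorithm aborts if it exceeds its memory budget.

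**Step 1: fixed coordinates.** Put $\mathbf z_i=(\boldsymbol\phi_i,y_i)$, and maintain $\mathbf G_i=\sum_{k\le i}\mathbf z_k\mathbf z_k^\top$ exactly. For polynomially bounded integer data, the online leverage scores $\ell_i=\mathbf z_i^\top\mathbf G_i^+\mathbf z_i$ sum to $O(d\log d)$ (Woodruff & Yasuda, 2022, Theorem 1.5).

Let $\pi_i$ be $\min\{1,\ C'\ell_i\log d+d^{-C}\}$, rounded up to a power of $1/4$, where $C'$ is a large constant. Independently with probability $\pi_i$, append the column $\mathbf z_i/(2\sqrt{\pi_i})$ to a stored matrix. Let $\mathbf B_i$ be this matrix at time $i$, padded with zeros to $D=\widetilde O(d)$ columns. The matrix Chernoff inequality and a union bound give, with high probability,

$$\tfrac18\mathbf G_i\preceq\mathbf B_i\mathbf B_i^\top\preceq\mathbf G_i\qquad\text{for all }i.$$

When sample $i$ arrives, compute $\mathbf v_i=\mathbf B_i^+\mathbf z_i$ and $a_i=\|\mathbf v_i\|^2\le8\ell_i$. Columns are only ever appended, so $\mathbf B_n\mathbf v_i=\mathbf z_i$.

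On an admissible stream, $\mathrm{RSS}>0$ for every $\boldsymbol\lambda$. Define

$$\mathbf w=\mathbf B_n^\top(-\widehat{\boldsymbol\theta},1)/\sqrt{\mathrm{RSS}},\qquad \mathbf Q=\mathbf B_n^\top\operatorname{diag}(\boldsymbol\Sigma,0)\mathbf B_n.$$

Then $\|\mathbf w\|\le1$, $\mathbf 0\preceq\mathbf Q\preceq\mathbf I$ and $\|\mathbf Q\|_F^2\le d$. With $\bar r_i=\mathbf w^\top\mathbf v_i$, we have $\sum_i\bar r_i^2=1$, $h_i=\mathbf v_i^\top\mathbf Q\mathbf v_i\le a_i$, and

$$\mathrm{CV}/\mathrm{RSS}=1+\sum_i\bar r_i^2\,(\psi(h_i)-1).$$

Fix a threshold $\tau=o(1)$, chosen below. Store every sample with $a_i>\tau$, at a cost of $\widetilde O(d^2/\tau)$ bits. Their contributions, and $\mathrm{RSS}$, can be computed exactly. For the remaining samples we must estimate

$$\sum_{j\ge2}jZ_j,\qquad Z_j=\sum_i\bar r_i^2h_i^{j-1},\tag{15}$$

to additive error $O(\varepsilon)$. Round their vectors $\mathbf v_i$ toward zero on a sufficiently fine dyadic grid of mesh $d^{-O(1)}$, and redefine $a_i,\bar r_i,h_i$ accordingly. This changes (15) by at most $\varepsilon$ and leaves $\sum_i\bar r_i^2\le2$. In particular, $Z_j\le2\tau^{j-1}$.

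**Step 2: finitely many parameters suffice.** The entries of $\mathbf w\mathbf w^\top$ and $\mathbf Q$ lie in $[-1,1]$. They are rational functions of $\boldsymbol\lambda$ of degree $O(d)$, with positive denominators. Classify the vectors $\boldsymbol\lambda$ by comparing these entries with a grid of mesh $d^{-O(1)}$, fine enough that (15) varies by at most $\varepsilon$ within a class.

Any $k\ge d$ polynomials of degree at most $b$ in $d$ variables have $(O(bk/d))^d$ sign patterns (Warren, 1968; Pollack & Roy, 1993). So there are $\exp(O(d\log d))$ classes, and they are determined by $\mathbf G_n$ and $\mathbf B_n$. It suffices to estimate (15) at one representative of each class, with failure probability $O(e^{-x})$ for a suitable $x=O(d\log d)$.

**Step 3: the case $\alpha\ge3/2$.** Here the inner minimum in (2) equals $\beta(\alpha)$. Let $q$ attain it, and take $\tau$ to be $d^{-1/2}(\varepsilon\sqrt d)^{1/q}$ divided by a large power of $\log d$. Then $\tau\le d^{-1/2}$, so the terms with $j>2\alpha+2$ can be dropped. For the others,

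$$Z_j=\Big\langle\sum_i\mathbf v_i^{\otimes2j},\ \mathcal Q_j\Big\rangle,\qquad \mathcal Q_j=\mathbf w\otimes\mathbf w\otimes\mathbf Q^{\otimes(j-1)},\qquad\|\mathcal Q_j\|_F^2\le d^{j-1}.$$

For $j<q$, store the moment tensor exactly. This takes $\widetilde O(d^{2q-2})$ bits.

For $j\ge q$, we sample and then sketch the sampling error. Retain each nonzero $\mathbf v_i$ independently with probability $\pi'_i$, equal to $a_i/\tau$ rounded up to a power of $1/2$. This costs $\widetilde O(d^2/\tau)$ bits. If $J_i$ indicates retention, the error tensor $\mathcal R_j=\sum_i(1-J_i/\pi_i')\mathbf v_i^{\otimes2j}$ satisfies

$$\mathbb E\|\mathcal R_j\|_F^2\le\sum_ia_i^{2j}/\pi_i'=\widetilde O(d\tau^{2j-1}).$$

Maintain the product of $\mathcal R_j$ with an independent random sign matrix that has $k=\lceil d^2/\tau\rceil$ rows. Each counter takes $O(\log d)$ bits. This sketch estimates $\langle\mathcal R_j,\mathcal Q_j\rangle$ to within $O(\sqrt{x/k})\|\mathcal R_j\|_F\|\mathcal Q_j\|_F$, except with probability $O(e^{-x})$ (Achlioptas, 2003, and polarization).

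Adding the weighted contribution of the retained vectors gives $Z_j$ with error

$$\widetilde O\big((\tau\sqrt d)^j/\sqrt d\big)\le\varepsilon.$$

The total memory is $\widetilde O(d^{2q-2}+d^2/\tau)=\widetilde O(d^{\beta(\alpha)})$.

**Step 4: the case $\alpha<3/2$.** Take $\tau$ to be $\varepsilon^{2/3}$ divided by a large power of $\log d$. At a cost of $O(\varepsilon)$, drop all terms with $j\ge3$ and all samples with $a_i\le\varepsilon$. There remain $N=\widetilde O(d/\varepsilon)$ samples, for which we need $Z_2$.

We compress them by one-bit measurements (cf. Plan & Vershynin, 2013). For each sample, store $a_i$ and the signs of $k_i=\lceil a_id/\tau\rceil$ products $\mathbf g_l^\top\mathbf v_i$. The $\mathbf g_l$ are fresh standard Gaussian vectors from the random string. Define

$$\widetilde{\mathbf v}_i=\frac{\sqrt{\pi a_i/2}}{k_i}\sum_{l\le k_i}\operatorname{sign}(\mathbf g_l^\top\mathbf v_i)\,\mathbf g_l.$$

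In an orthonormal basis containing $\mathbf v_i/\|\mathbf v_i\|$, the error $\widetilde{\mathbf v}_i-\mathbf v_i$ has independent centered coordinates with sub-Gaussian norm $O(\sqrt{\tau/d})$. We keep four independent copies. This takes $\widetilde O(d^2/\tau+N)=\widetilde O(d^{2+2\alpha/3})$ bits.

Take two copies and fixed symmetric matrices $\mathbf M_i$. The sub-Gaussian Hoeffding inequality and the Hanson–Wright inequality (Rudelson & Vershynin, 2013) give, except with probability $O(e^{-x})$,

$$\Big|\sum_i\big(\widetilde{\mathbf v}_i^\top\mathbf M_i\widetilde{\mathbf v}_i'-\mathbf v_i^\top\mathbf M_i\mathbf v_i\big)\Big|=\widetilde O\bigg(\Big[\tau\sum_i\|\mathbf M_i\mathbf v_i\|^2+\frac{\tau^2}d\sum_i\|\mathbf M_i\|_F^2\Big]^{1/2}+\tau\max_i\|\mathbf M_i\|\bigg).\tag{16}$$

Use the first two copies to form estimates $\widetilde r_i,\widetilde r_i'$ of $\bar r_i$, and put $c_i=\widetilde r_i\widetilde r_i'$. Use the other two to form a bilinear estimate $\widetilde h_i$ of $h_i$. Then

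$$\sum_ic_i\widetilde h_i-Z_2=\sum_i(c_i-\bar r_i^2)h_i+\sum_ic_i(\widetilde h_i-h_i).$$

For the first sum, apply (16) with $\mathbf M_i=h_i\mathbf w\mathbf w^\top$. Since $\sum_i h_i^2\bar r_i^2\le2\tau^2$ and $\sum_ih_i^2=\widetilde O(d\tau)$, this sum is $\widetilde O(\tau^{3/2})$.

For the second sum, condition on $\mathbf c$ and take $\mathbf M_i=c_i\mathbf Q$. The bound is $\widetilde O(\tau\|\mathbf c\|)$, and $\|\mathbf c\|\le\|\widetilde{\mathbf r}\|_4\|\widetilde{\mathbf r}'\|_4$. The errors $|\widetilde r_i-\bar r_i|$ are independent, and each is stochastically dominated by $O(\sqrt{\tau/d})(1+|G|)$ with $G$ standard normal. Gaussian concentration therefore gives, except with probability $e^{-x}$,

$$\|\widetilde{\mathbf r}\|_4\le(2\tau)^{1/4}+O\big(\sqrt{\tau/d}\,(N^{1/4}+\sqrt x)\big)=\widetilde O(\tau^{1/4}),$$

where we used $\tau\le d\varepsilon$. The same holds for $\widetilde{\mathbf r}'$. The total error is thus $\widetilde O(\tau^{3/2})\le\varepsilon$. ∎

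## 5 Illustration

### 5.1 The exponent

By Theorems 1 and 2, the optimal memory is $d^{\beta(\alpha)}$, up to logarithms, for any number of passes from one to a fixed power of $\log d$. Table 1 lists the first pieces of (2).

| Range of $\alpha$ | $\beta(\alpha)$ |
|---|---|
| $(0,\ 3/2]$ | $2+2\alpha/3$ |
| $[3/2,\ 7/2]$ | $9/4+\alpha/2$ |
| $[7/2,\ 5]$ | $4$ |
| $[5,\ 11]$ | $7/3+\alpha/3$ |
| $[11,\ 29/2]$ | $6$ |
| $[29/2,\ 45/2]$ | $19/8+\alpha/4$ |

*Table 1: Memory exponent at relative accuracy $d^{-\alpha}$.*

A flat piece begins whenever one more moment tensor fits in memory. Balancing the two expressions in the inner maximum of (2) gives $\beta(\alpha)=\sqrt{2\alpha}+O(1)$.

### 5.2 Evaluating versus learning

Take a fixed list of at most $d^2$ parameter vectors with polynomially bounded entries. One pass computes the Gram matrix. A second accumulates $\mathrm{CV}/\mathrm{RSS}$ for each candidate in an $O(\log d)$-bit counter. Two passes and $\widetilde O(d^2)$ bits thus select from the list to any fixed inverse-polynomial accuracy. For the full model (1), two passes already need about $d^{8/3}$ bits at accuracy $1/d$.

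The function $\beta$ is continuous and unbounded. For every $k>1$, there is therefore an inverse-polynomial accuracy at which streams of length $n=\widetilde O(d^k)$ force $PM=\widetilde\Omega(nd)$. At that accuracy, an algorithm with few passes saves only logarithmic factors over storing every sample.

## 6 Conclusion

The quadratic memory guarantee of covariance fitting does not extend to leave-one-out learning of the same model at any accuracy $d^{-\alpha}$, even with polylogarithmically many passes. In that range of passes, (2) is the exact worst-case exponent.

The hard streams are adversarially ordered and have a large, though polynomial, dynamic range. We make no claim about i.i.d. streams or out-of-sample error. The matching algorithm controls memory only, and we do not claim that its final minimization is efficient. Whether polynomially many passes can achieve the full saving of a factor $P$ that Theorem 1 permits remains open.
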